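\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\He}{^{\mathsf H}}
\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
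\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}\newcommand{\bff}{\mathbf f}
\newcommand{\bh}{\mathbf h}\newcommand{\bmm}{\mathbf m}\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\wH}{\widehat{\mathbf H}}\newcommand{\tH}{\widetilde{\mathbf H}}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\bDel}{\boldsymbol\Delta}\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\bPsi}{\boldsymbol\Psi}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
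\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}

\title{Precoding Based on Few Channel Passes:\\ The Capacity Region of Massive MIMO with Unequal Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated polynomial expansion (TPE) precoding keeps the complexity of a massive multiple-input multiple-output (MIMO) downlink low by passing the data through the channel matrix only $2J-1$ times. We ask which rates are possible at this cost. We determine the large-system capacity region over all encoders, linear or not, that access the channel estimate through $2J-1$ alternating passes, each with a bounded number of matrix-vector products per fading block. The model is Rayleigh fading with a fixed block length $T$, coding over parallel blocks, and a per-user error criterion. There are finitely many user classes and antenna groups, with arbitrary path losses and estimation errors. The converse lets every user know its own channel: exactly if all estimates at the transmitter are noisy, and to any fixed accuracy otherwise.

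The region is described by a $J$-step recursion on $T\times T$ matrices. It is achieved by interleaving a multistage precoder with $J$ layers of dirty paper coding. With perfect transmitter knowledge, nonzero path gains and unlimited power, it reduces to the rule that a user of rate $R$ nats costs $e^{R/J}-1$ antennas. At finite power the block length cannot be eliminated from the formula: the supremum over $T$ of the largest sum of class rates is not computable from the channel statistics, even for one pass and perfect transmitter knowledge.
\end{abstract}

\section{Introduction}

A base station (BS) with $M$ antennas can serve a comparable number $K$ of user terminals (UTs) in the same band \cite{Marzetta}. When both numbers are large, the rates are limited by the processing that the BS can finish before the channel changes. Maximum ratio transmission needs one multiplication by the channel matrix per symbol, but it leaves the interference untouched. Regularized zero-forcing suppresses the interference, at the price of order $K^2M$ operations for every new channel.

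M\"uller, Kammoun, Bj\"ornson and Debbah \cite{MKBD}, and independently Zarei \emph{et al.} \cite{Zarei}, connected these extremes by \emph{truncated polynomial expansion (TPE)}. A TPE precoder of order $J$ is a pipeline of $2J-1$ matrix-vector products, modeled on multistage multiuser receivers \cite{HonigXiao}. In \cite{MKBD} its coefficients are optimized for statistically identical UTs that know their own channels. Later work treats several cells \cite{Kammoun}, user-specific coefficients \cite{Sifaou} and user-specific correlation \cite{Benzin}. These papers evaluate prescribed precoders. They leave open what any other use of the same pipeline could achieve.

Without a complexity constraint, and with perfect channel state information (CSI), the capacity region is achieved by dirty paper coding (DPC) \cite{Costa,WSS} and is computed through a dual uplink \cite{VJG,VT}. Limits for algorithms that use few matrix-vector products are known for eigenvectors \cite{SER}, linear systems \cite{DEM} and estimation \cite{CMW}, but they concern approximation error and not coded rates. For the uplink, the rates of particular iterative receivers are studied in \cite{CMT,Liu}.

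In this paper we find the whole downlink capacity region under the complexity constraint of TPE, for finitely many classes of UTs and a fixed block length (Theorem~\ref{th:main}). Two features of the problem require new arguments. First, the UTs know their own channels. One can then no longer obtain the converse by letting them cooperate, since together they could invert the channel without help from the BS. We show that each UT can use only a small, publicly describable part of its CSI, although the encoder may depend on the channel in an adaptive and discontinuous way. Second, unequal UTs can gain from spreading their signals over a fading block with covariance matrices that do not commute. We show that this effect makes the limit of long blocks uncomputable (Theorem~\ref{th:uncomp}). With perfect CSI at the BS it disappears at high power, where we obtain a closed-form exchange rate between antennas and passes (Corollary~\ref{cor:antennas}).

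Several ingredients are known. We use Gaussian conditioning and the Onsager correction of approximate message passing \cite{Bolthausen,BM}, the combination of DPC with partial cancellation \cite{SSV}, a Poisson version of the lattice strategy of \cite{ESZ}, and a variant of the duality transformation of \cite{VJG}. The treatment of receiver CSI borrows the idea of conditioning on a weak Gaussian observation \cite{Eldan}, and it is related to conditional central limit theorems \cite{Reeves}. The uncomputability result rests on the theorem $\mathsf{MIP}^*=\mathsf{RE}$ \cite{MIP}.

\subsection{Notation}
Bold letters are vectors or matrices, and $(\cdot)\He$ is the conjugate transpose. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\preceq$ for the semidefinite order. The orthogonal projections onto a subspace $\cX$ and onto its complement are $\bPi_\cX$ and $\bPi_\cX^\perp$. Mutual information, differential entropy and relative entropy are $I$, $h$ and $D$. Logarithms are natural.

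\section{System Model}

This section specifies the channel, the available CSI, and the class of encoders.

\subsection{Transmission Model}
A codeword occupies $n$ independent fading blocks that are processed in parallel, such as the subbands of a multicarrier system. Each block has $T$ channel uses. In each block the BS sends $\bX\in\C^{M\times T}$, and UT $k$ receives the $k$th row of
\begin{equation}\label{eq:channel}
\bY=\bH\He\bX+\text{noise},\qquad \|\bX\|^2\le TP .
\end{equation}
The noise has i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ entries, and $\sigma^2,P>0$.

\begin{assumption}\label{as:channel}
The UTs form $G$ classes of sizes $K_g$, and the antennas form $L$ groups of sizes $M_l$. The channel is $\bH=\wH+\tH$, where $\wH$ is the estimate at the BS. All entries of $\wH$ and $\tH$ are independent. Between class $g$ and group $l$ they are $\mathcal{CN}(0,\phi_{gl})$ and $\mathcal{CN}(0,\varepsilon_{gl})$, respectively. For every $g$, some $\phi_{gl}$ is positive.
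\end{assumption}

The groups can be distributed arrays, or common eigenspaces of the covariance matrices of the classes. The model of \cite{MKBD} with CSI parameter $\tau<1$ and a covariance matrix with finitely many nonzero eigenvalues $\lambda_l$ is the case $G=1$, $\phi_{1l}=(1-\tau^2)\lambda_l$, $\varepsilon_{1l}=\tau^2\lambda_l$.

Let $\bPi_l$ project onto group $l$, and put $\bPhi_g=\sum_l\phi_{gl}\bPi_l$. We write the rows of $\wH\He$ that belong to class $g$ as $\sqrt{K_g}\,\bA_g\bPhi_g^{1/2}$, where $\bA_g\in\C^{K_g\times M}$ has i.i.d.\ $\mathcal{CN}(0,1/K_g)$ entries. A subspace of $\C^M$ is \emph{invariant} if every $\bPi_l$ maps it into itself.

\begin{assumption}\label{as:regime}
We let $K\to\infty$ with $K_g/K\to\alpha_g>0$ and $M_l/K\to c_l\in(0,\infty)$. The number of blocks $n$ may depend on $K$ in any way. All other parameters are fixed.
\end{assumption}

\subsection{Model of Channel Information at the Receivers}
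\begin{assumption}\label{as:csir}
In every block, UT $k$ knows $\bh_k+\bzeta_k$, where $\bh_k$ is the $k$th column of $\bH$ and $\bzeta_k\sim\mathcal{CN}(\mathbf 0,\varepsilon_0\bI)$ is independent noise. Either $\varepsilon_0>0$, or $\varepsilon_0=0$ and all $\varepsilon_{gl}$ are positive.
\end{assumption}
The second alternative is the setting of \cite{MKBD} with $\tau>0$: the CSI is perfect at the UTs and imperfect at the BS.

\subsection{Model of Precoding Complexity}
\begin{assumption}\label{as:encoder}
The encoder has order $J$ and width $q\ge T$. It accesses the channel only through $2J-1$ passes. In an odd pass it chooses a $K\times q$ matrix for each block and learns its product with $\wH$. In an even pass it chooses an $M\times q$ matrix for each block and learns its product with $\wH\He$. These matrices, and finally the signals $\bX$, are arbitrary measurable functions of the messages and of the results of earlier passes in all blocks.
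\end{assumption}
Only operations with the channel matrix are counted. In particular, the cost of the channel codes is not.

The UTs have independent uniform messages $W_k$, with at least $e^{nTR_g}$ values in class $g$. The vector $(R_1,\dots,R_G)$ is \emph{achievable} if there is a sequence of codes for which the expected fraction of UTs that decode incorrectly tends to zero as $K\to\infty$. The \emph{capacity region} is the closure of the set of achievable vectors.

\section{Multistage Precoding}

\subsection{Review on TPE Precoding}
For a data vector $\mathbf s$, TPE precoding sends $\sum_{j=0}^{J-1}w_j(\wH\wH\He/K)^j\wH\mathbf s$, where the $w_j$ are scalars. Its pipelined implementation \cite{MKBD} satisfies Assumption~\ref{as:encoder} with $q=T$. For $G=L=1$, the optimal linear receiver with the same number of stages has the limiting signal-to-interference-and-noise ratio $\gamma_J$ given by \cite{HonigXiao}
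\begin{equation}\label{eq:HX}
\gamma_0=0,\qquad \gamma_j=\frac{c\phi P}{\sigma^2+\varepsilon P+\phi P/(1+\gamma_{j-1})}.
\end{equation}
In TPE all data enter the pipeline at its start. We now allow new data to enter at every stage.

\subsection{Layered Multistage Precoding}
A \emph{power profile} is a family of Hermitian $T\times T$ matrices with
\begin{equation}\label{eq:profile}
\bP_{g1}\succeq\dots\succeq\bP_{gJ}\succeq\bP_{g,J+1}=\mathbf 0,\qquad \sum_g\alpha_g\tr\bP_{g1}\le TP .
\end{equation}
Starting from $\bS_{g0}=\mathbf 0$, define for $j=1,\dots,J$
\begin{equation}\label{eq:recursion}
\begin{aligned}
\bE_{gj}&=\bP_{gj}(\bI+\bS_{g,j-1}\bP_{gj})^{-1},\\
\bSig_{lj}&=\sigma^2\bI+\sum_g\alpha_g\big(\varepsilon_{gl}\bP_{g1}+\phi_{gl}\bE_{gj}\big),\\
\bS_{gj}&=\sum_l c_l\phi_{gl}\bSig_{lj}^{-1}.
\end{aligned}
\end{equation}
The rates of the profile are
\begin{equation}\label{eq:rates}
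r_g=\frac1T\sum_{j=1}^J\log\frac{\det(\bI+\bS_{gj}\bP_{gj})}{\det(\bI+\bS_{gj}\bP_{g,j+1})}.
\end{equation}
These formulas describe a virtual uplink with superposition coding. There, $\bP_{gj}$ is the power not yet decoded at stage $j$, $\bE_{gj}$ is the error covariance of its linear estimate, and $\bSig_{lj}$ is the residual covariance at antenna group $l$.

The downlink precoder runs through the stages in the reverse order $j=J,\dots,1$. Put $\bLam_{gj}=\bE_{gj}\bS_{g,j-1}$, and let $\sqrt{K_g}\,\bb_{gj}\in\C^{K_g\times T}$ hold the coded symbols of layer $j$. With all terms of index $J+1$ equal to zero, set
\begin{equation}\label{eq:precoder}
\begin{aligned}
\bu_{gj}&=\bb_{gj}-\bff_{g,j+1}\bLam_{g,j+1},\\
\bz_{gj}&=\bA_g\He\bu_{gj}+\bPhi_g^{1/2}\bx_{j+1}\bLam_{g,j+1},\\
\bx_j&=\sum_l\bPi_l\Big(\sum_g\alpha_g\bPhi_g^{1/2}\bz_{gj}\bS_{gj}^{-1}\Big)\bSig_{lj}^{-1},\\
\bff_{gj}&=\bA_g\bPhi_g^{1/2}\bx_j-\bu_{gj},
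\end{aligned}
\end{equation}
and send $\bX=\sum_j\bx_j$. The inner sum in the third line needs one product with $\wH$, so the $\bz_{gj}$ are never formed separately. The last line needs one product with $\wH\He$ for all classes together, and it is skipped for $j=1$. This makes $2J-1$ passes of width $T$, as for TPE. Since $\bLam_{g1}=\mathbf 0$,
\begin{equation}\label{eq:received}
\bA_g\bPhi_g^{1/2}\bX=\sum_{j=1}^J\big[\bb_{gj}+\bff_{gj}(\bI-\bLam_{gj})\big].
\end{equation}
When layer $j$ is encoded, the BS knows all terms of \eqref{eq:received} with a larger index. It removes their effect by DPC.

\begin{remark}
For $G=L=T=1$ and $P_{11}=\dots=P_{1J}=P$, the recursion \eqref{eq:recursion} becomes \eqref{eq:HX} with $\gamma_j=PS_{1j}$. Only layer $J$ carries data, and \eqref{eq:precoder} is then a TPE precoder.
\end{remark}

\section{Analysis of the Capacity Region}

Let $\cC_{J,T}$ be the convex hull of all vectors with $0\le R_g\le r_g$ for some power profile. It is compact and depends continuously on the $c_l$, because \eqref{eq:rates} is continuous on the compact set \eqref{eq:profile}.

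\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:channel}--\ref{as:encoder}, the capacity region is $\cC_{J,T}$. It is achieved by \eqref{eq:precoder} with DPC and time sharing, for any sequence $n\to\infty$, with width $q=T$ and without CSI at the UTs.
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Appendix~\ref{app:ach} and the converse in Appendix~\ref{app:conv}.
\end{IEEEproof}

Thus neither wider passes nor receiver CSI enlarge the region. For $T=1$ all quantities in \eqref{eq:recursion} are scalars, and the region is parametrized by $GJ$ powers.

The converse relies on two results. The first concerns receiver CSI. Here $W$ denotes all messages, $\bA$ all matrices $\bA_g$, and $\by_k$ the observation of UT $k$, each over all blocks.

\begin{lemma}\label{lem:csir}
Under Assumptions~\ref{as:channel}--\ref{as:encoder}, for every sequence of codes there is a random variable $\Gamma$, generated from $(W,\bA)$ and independent noise, with the following properties.
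\begin{enumerate}
\item $I(\Gamma;W,\bA)=o(nK)$.
\item In each block, $\Gamma$ specifies $O(K^{7/8})$ \emph{heavy} UTs and an invariant subspace $\cE$ of bounded dimension.
\item Let $Z_k$ consist of $\Gamma$, of $\bh_k+\bzeta_k$ in the blocks where $k$ is heavy, and of $\bPi_\cE(\bh_k+\bzeta_k)$ in the other blocks. Then
\[
I(W_k;\by_k,\bh_k+\bzeta_k)\le I(W_k;\by_k,Z_k)+\delta_k,\qquad \delta_k\ge0,\quad\sum_k\delta_k=o(nK).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:csir}.\end{IEEEproof}

After this reduction, the UTs of one class may be allowed to cooperate. Their information is then bounded in terms of a few Gram matrices, to which the next result applies.

\begin{lemma}\label{lem:dual}
Let $\bQ_{lj},\bB_{gj}\succeq\mathbf 0$ be $T\times T$ matrices with $\sum_{l,j}\tr\bQ_{lj}\le TP$. Let $\bmm_{glj}$, $\bd_{gj}$, $\bff_{gj}$ be matrices with $T$ columns, and put $\bmm_{gj}=\sum_l\sqrt{\phi_{gl}}\,\bmm_{glj}$ and $\bd_{g0}=\mathbf 0$. Suppose that, for $1\le j\le J$,
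\begin{equation}\label{eq:config}
\sum_g\alpha_g\bmm_{glj}\He\bmm_{glj}\preceq c_l\bQ_{lj},\qquad
\bB_{gj}+\bd_{gj}\He\bd_{gj}=\bmm_{gj}\He\bmm_{gj},\qquad
\bff_{gj}\He\bff_{gj}\succeq\sum_l\phi_{gl}\bQ_{lj}.
\end{equation}
Define $\bC_{gj}=(\bff_{gj}+\bd_{g,j-1})\He(\bff_{gj}+\bd_{g,j-1})$ and
\begin{equation}\label{eq:V}
\bN_g=\sigma^2\bI+\sum_{l,j}\varepsilon_{gl}\bQ_{lj},\qquad
\bV_{gj}=\bN_g+\sum_{i\le j}\bC_{gi}+\sum_{i<j}\bB_{gi}.
\end{equation}
Then the vector with entries $\frac1T\sum_j\log\det(\bI+\bV_{gj}^{-1}\bB_{gj})$ belongs to $\cC_{J,T}$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:dual}.\end{IEEEproof}

\subsection{Trading Antennas for Passes}
One motivation for TPE in \cite{MKBD} is that maximum ratio transmission needs many more antennas than regularized zero-forcing. Theorem~\ref{th:main} gives the exact requirement for every order.

\begin{corollary}\label{cor:antennas}
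For a set $\mathcal S$ of classes, let $c(\mathcal S)$ be the sum of $c_l$ over the groups with $\phi_{gl}>0$ for some $g\in\mathcal S$. Every vector in $\cC_{J,T}$ satisfies
\begin{equation}\label{eq:hall}
\sum_{g\in\mathcal S}\alpha_g\big(e^{R_g/J}-1\big)\le c(\mathcal S)\qquad\text{for all }\mathcal S\ne\emptyset .
\end{equation}
Conversely, if all $\varepsilon_{gl}$ vanish and all inequalities \eqref{eq:hall} are strict, then the vector belongs to $\cC_{J,T}$ for all sufficiently large $P$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:antennas}.\end{IEEEproof}

If all $\phi_{gl}$ are positive, \eqref{eq:hall} is the large-system form of $M\ge\sum_k(e^{R_k/J}-1)$, whatever the path losses. For $J=1$ this is the feasibility condition of the matched filter \cite{Hanly,TseHanly}, which we now see cannot be improved by any one-pass encoder. As an example, a rate of $4$ nats requires $53.6$, $6.4$, $2.8$ and $1.7$ antennas per UT for $J=1,2,3,4$. At unlimited power and $\varepsilon=0$, the linear recursion \eqref{eq:HX} requires $53.6$, $6.8$, $3.4$ and $2.4$.

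\subsection{Dependence on the Block Length}
For each $T$, the region is given by a finite-dimensional optimization. One might hope that diagonal profiles always suffice, or at least that the gain from long blocks can be estimated. Define
\[
C_J^\star=\sup_{T\ge1}\ \max_{R\in\cC_{J,T}}\ \sum_gR_g .
\]

\begin{theorem}\label{th:uncomp}
No algorithm takes $G$, $L$, rational parameters $(\alpha_g,c_l,\phi_{gl},\varepsilon_{gl},\sigma^2,P)$ and a rational $\eta>0$, and returns $C_J^\star$ within $\eta$. This holds in each of the following cases:
\begin{enumerate}
\item $J=1$, with perfect CSI at the BS;
\item any fixed $J$, with classes of equal size and estimation errors allowed.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:uncomp}.\end{IEEEproof}

In the second case, $C_J^\star/G$ is the sum capacity per UT, optimized over the block length. In the first case the difficulty is caused by the complexity constraint itself. Without it, weighted sum capacities under perfect CSI are values of convex programs \cite{WSS,VJG}.

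\begin{remark}
The supremum over diagonal profiles is the concave envelope, in $P$, of the value for $T=1$, and it is computable. Theorem~\ref{th:uncomp} therefore shows that symbol-by-symbol precoding with time and power sharing is strictly suboptimal for some path losses.
\end{remark}

\section{Conclusion}
For a fixed block length and finitely many user classes and antenna groups, we have found all rates that the $2J-1$ channel passes of TPE precoding can support in a large Rayleigh fading downlink. An optimal encoder keeps the pipeline of TPE and feeds a new dirty paper layer into every stage. With perfect CSI at the BS and high power the region has a closed form, while at finite power its limit for long blocks is not computable. Our proofs do not cover block lengths or widths proportional to $K$, covariance matrices without common eigenspaces, or exactly perfect CSI at both ends.

\appendices

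\section{Useful Lemmas}

\begin{lemma}[Gaussian conditioning \cite{Bolthausen,BM}]\label{lem:cond}
Let independent matrices with i.i.d.\ centered Gaussian entries be multiplied by adaptively chosen vectors. Suppose that, for one of these matrices $\bA$, the results reveal $\bA\He$ on a subspace $\cU$ and $\bA$ on a subspace $\cX$. Given all results, $\bPi_\cU^\perp\bA\bPi_\cX^\perp$ has the law of $\bPi_\cU^\perp\bA'\bPi_\cX^\perp$, where $\bA'$ is an independent copy. The matrices remain conditionally independent.
\end{lemma}

We also use two standard facts \cite{Vershynin}. The norms $\|\bA_g\|_2$ have bounded moments. If $r=o(m)$ and $\eta>0$, all singular values of an $m\times r$ standard Gaussian matrix lie within a factor $1\pm\eta$ of $\sqrt m$, except with probability exponentially small in $m$.

\begin{lemma}\label{lem:cs}
If $\bD_i\succ\mathbf 0$, $\bD=\sum_i\bD_i$ and $\ba=\sum_i\ba_i$, then $\tr(\ba\bD^{-1}\ba\He)\le\sum_i\tr(\ba_i\bD_i^{-1}\ba_i\He)$.
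\end{lemma}
\begin{IEEEproof}
Add the positive semidefinite matrices $\left[\begin{smallmatrix}\ba_i\bD_i^{-1}\ba_i\He&\ba_i\\ \ba_i\He&\bD_i\end{smallmatrix}\right]$ and take a Schur complement.
\end{IEEEproof}

\begin{lemma}\label{lem:flip}
For $\bV\succ\mathbf 0$ and $\bB\succeq\mathbf 0$ there is a matrix $\bXi$ with $\bXi\He\bV\bXi=\bB$ such that, for all $\bD\succ\mathbf 0$ and $t\ge0$,
\[
\det(\bI+t\bD^{-1}\bXi\bD\bXi\He)\ge\det(\bI+t\bV^{-1}\bB).
\]
\end{lemma}
\begin{IEEEproof}
Take $\bXi=\bV^{-1/2}(\bV^{-1/2}\bB\bV^{-1/2})^{1/2}\bV^{1/2}$. The two sides are $\prod_i(1+ts_i^2)$ and $\prod_i(1+t|\lambda_i|^2)$, where $s_i$ and $\lambda_i$ are the singular values and eigenvalues of $\bD^{-1/2}\bXi\bD^{1/2}$. The claim follows from Weyl's majorant theorem \cite{Bhatia}, since $\log(1+te^{2x})$ is convex and increasing.
\end{IEEEproof}

\begin{lemma}[Moments of Wilks' statistic]\label{lem:wilks}
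Let $\bY\in\C^{m\times T}$ have rank $T$, let $\cG$ be a uniformly random subspace of dimension $r$, and put $\lambda=\det(\bY\He\bPi_\cG^\perp\bY)/\det(\bY\He\bY)$. For $0\le s<m-r-T$,
\[
\E\lambda^{-s}\le\Big(\frac{m}{m-r-T-s}\Big)^{rT}.
\]
\end{lemma}
\begin{IEEEproof}
By unitary invariance we may fix $\cG$ and take $\bY$ standard Gaussian. Then $\lambda$ depends only on the range of $\bY$, so it is independent of $\bY\He\bY$. Both determinants are products of $T$ independent gamma variables. Dividing their moments of order $-s$ gives $\E\lambda^{-s}=\prod_{t=0}^{T-1}\prod_{i=1}^r\frac{m-t-i}{m-t-i-s}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Consider a power profile with equality in the power constraint and with $\bDel_{gj}=\bP_{gj}-\bP_{g,j+1}\succ\mathbf 0$. Put $\bD_{gj}=\bS_{gj}^{-1}+\bP_{g,j+1}$. The $j$th summand in \eqref{eq:rates} is then $\log\det(\bI+\bD_{gj}^{-1}\bDel_{gj})$.

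Apply Lemma~\ref{lem:cs} to the sum that defines $\bS_{gj}$, and then use \eqref{eq:config}. This gives
\begin{equation}\label{eq:step1}
\sum_g\alpha_g\tr\big(\bS_{gj}^{-1}(\bB_{gj}+\bd_{gj}\He\bd_{gj})\big)
\le\sum_{g,l}\frac{\alpha_g}{c_l}\tr(\bmm_{glj}\bSig_{lj}\bmm_{glj}\He)
\le\sum_l\tr(\bSig_{lj}\bQ_{lj}).
\end{equation}
Since $\bE_{gj}^{-1}=\bP_{gj}^{-1}+\bS_{g,j-1}$, the same lemma gives
\begin{equation}\label{eq:step2}
\sum_l\phi_{gl}\tr(\bE_{gj}\bQ_{lj})\le\tr(\bff_{gj}\bE_{gj}\bff_{gj}\He)
\le\tr(\bP_{gj}\bC_{gj})+\tr(\bS_{g,j-1}^{-1}\bd_{g,j-1}\He\bd_{g,j-1}),
\end{equation}
where the last term is absent for $j=1$. Insert the definition of $\bSig_{lj}$ and \eqref{eq:step2} into \eqref{eq:step1}, and sum over $j$. The terms with $\bd_{gj}$ cancel for $j<J$, and we drop the nonnegative terms with $\bd_{gJ}$ on the left. By \eqref{eq:V},
\[
\sum_j\tr(\bDel_{gj}\bV_{gj})=\tr(\bP_{g1}\bN_g)+\sum_j\tr(\bP_{gj}\bC_{gj}+\bP_{g,j+1}\bB_{gj}).
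\]
We therefore obtain
\begin{equation}\label{eq:master}
\sum_{g,j}\alpha_g\tr(\bD_{gj}\bB_{gj})-\sum_{g,j}\alpha_g\tr(\bDel_{gj}\bV_{gj})
\le\sigma^2\Big(\sum_{l,j}\tr\bQ_{lj}-\sum_g\alpha_g\tr\bP_{g1}\Big),
\end{equation}
and the right side is at most zero.

It remains to choose the profile. We may assume that some $\bB_{gj}$ is nonzero. Let $\bXi_{gj}$ be given by Lemma~\ref{lem:flip} for $(\bV_{gj},\bB_{gj})$. For small $\eta>0$, consider the compact convex set defined by $\bDel_{gj}\succeq\eta\bI$ and $\sum_{g,j}\alpha_g\tr\bDel_{gj}=TP$. Map it to itself by
\[
\bDel_{gj}\mapsto\eta\bI+t\,\bXi_{gj}\bD_{gj}\bXi_{gj}\He ,
\]
where the common factor $t>0$ restores the trace constraint. The map is continuous, so it has a fixed point by Brouwer's theorem. At this point, \eqref{eq:master} yields
\[
\sum_{g,j}\alpha_g\tr(\bDel_{gj}\bV_{gj})=O(\eta)+t\sum_{g,j}\alpha_g\tr(\bD_{gj}\bB_{gj})\le O(\eta)+t\sum_{g,j}\alpha_g\tr(\bDel_{gj}\bV_{gj}).
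\]
The left side is at least $\sigma^2TP$, so $t\ge1-O(\eta)$. By Lemma~\ref{lem:flip}, $\det(\bI+\bD_{gj}^{-1}\bDel_{gj})\ge\det(\bI+t\bV_{gj}^{-1}\bB_{gj})$ for all $g$ and $j$. Letting $\eta\to0$ proves the lemma, because $\cC_{J,T}$ is closed.

\section{Proof of Theorem~\ref{th:main}: Achievability}\label{app:ach}
Time sharing over the blocks gives the convex hull. By continuity, it suffices to achieve \eqref{eq:rates} for a profile with all $\bDel_{gj}\succ\mathbf 0$.

\subsection{Choice of the Layer Covariances}
Given matrices $\bB_{gj}\succeq\mathbf 0$, define for $j=J,\dots,1$
\begin{align*}
\bU_{gj}&=\bB_{gj}+\bLam_{g,j+1}\He\bF_{g,j+1}\bLam_{g,j+1},&
\bQ_{lj}&=c_l\sum_g\alpha_g\phi_{gl}\bSig_{lj}^{-1}\bS_{gj}^{-1}\bU_{gj}\bS_{gj}^{-1}\bSig_{lj}^{-1},\\
\bF_{gj}&=\sum_l\phi_{gl}\bQ_{lj},&
\bC_{gj}&=(\bI-\bLam_{gj})\He\bF_{gj}(\bI-\bLam_{gj}),
\end{align*}
and define $\bN_g$ and $\bV_{gj}$ by \eqref{eq:V}. Using \eqref{eq:recursion} and $\bI-\bLam_{gj}=\bE_{gj}\bP_{gj}^{-1}$, we find
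\[
\sum_g\alpha_g\tr(\bS_{gj}^{-1}\bU_{gj})=\sum_l\tr(\bSig_{lj}\bQ_{lj}),\qquad
\tr(\bE_{gj}\bF_{gj})=\tr(\bP_{gj}\bC_{gj})+\tr(\bS_{g,j-1}^{-1}\bLam_{gj}\He\bF_{gj}\bLam_{gj}),
\]
where the last term is again absent for $j=1$. These are \eqref{eq:step1} and \eqref{eq:step2} with equality. Hence \eqref{eq:master} holds with equality.

The power $\sum_{l,j}\tr\bQ_{lj}$ is linear in $(\bB_{gj})$ and positive unless all $\bB_{gj}$ vanish. The set where it equals $\sum_g\alpha_g\tr\bP_{g1}$ is therefore compact and convex. Take $\bXi_{gj}$ from Lemma~\ref{lem:flip} for the pair $(\bD_{gj},\bDel_{gj})$. Brouwer's theorem gives a point of this set with $\bB_{gj}=t\,\bXi_{gj}\bV_{gj}\bXi_{gj}\He$ for a common $t>0$. Equality in \eqref{eq:master} forces $t=1$. Thus $\bB_{gj}\succ\mathbf 0$, and Lemma~\ref{lem:flip} gives
\begin{equation}\label{eq:enough}
\sum_j\log\det(\bI+\bV_{gj}^{-1}\bB_{gj})\ge Tr_g .
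\end{equation}

\subsection{The Codes}
Multiply the rows of the signals by a matrix that transforms $\bV_{gj}$ into $\bI$ and $\bB_{gj}$ into a diagonal matrix by congruence. For each UT this splits layer $j$ into $T$ scalar streams. Each stream is a vector in $\C^n$, with one entry per block.

Consider a stream of power $\beta$, and let $\mathbf s\in\C^n$ be the interference in it that is known from the earlier stages. Put $\theta=\beta/(1+\beta)$. Give each message of the stream an independent Poisson process in $\C^n$, with one expected point per ball of radius $\sqrt{n\beta}$. The encoder finds the point $\bc$ of the correct process that is nearest to $\theta\mathbf s$, and uses the signal $\bb=\bc-\theta\mathbf s$.

By translation invariance, $\bb$ is independent of the channel and of all other signals. It is rotation invariant, and $\Pr(\|\bb\|^2>n\beta x)=\exp(-x^n)$. Hence $\|\bb\|^2/n\to\beta$, and the entries of $\bb$ have bounded moments. In each block, $\sqrt{K_g}\,\bb_{gj}$ therefore has i.i.d.\ centered rows whose covariance tends to $\bB_{gj}$.

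\subsection{The Effective Channel}
Fix a block, and write $\approx$ for a difference that tends to zero in probability in the Frobenius norm. We claim that
\begin{equation}\label{eq:SE}
\bz_{gj}\approx\bZ_{gj}\bU_{gj}^{1/2},\qquad\bff_{gj}\approx\bZ'_{gj}\bF_{gj}^{1/2}.
\end{equation}
Here $\bZ_{gj}\in\C^{M\times T}$ and $\bZ'_{gj}\in\C^{K_g\times T}$ have i.i.d.\ $\mathcal{CN}(0,1/K_g)$ entries. They are independent of each other, of the coded signals, and across blocks.

Assume \eqref{eq:SE} for the stages $i>j$, and put $\bx_{gi}=\bPhi_g^{1/2}\bx_i$. By the law of large numbers, the $\bu_{gi}$ with $i\ge j$ are asymptotically orthogonal with Gram matrices $\bU_{gi}\succ\mathbf 0$. Likewise, the $\bx_{gi}$ with $i>j$ are asymptotically orthogonal with Gram matrices $\bF_{gi}\succ\mathbf 0$. The product
\[
\bx_{gi}\He\bA_g\He\bu_{gj}=(\bu_{gi}+\bff_{gi})\He\bu_{gj}
\]
tends to $-\bF_{gi}\bLam_{gi}$ for $i=j+1$ and to zero for $i>j+1$. So the projection of $\bA_g\He\bu_{gj}$ onto the span of these $\bx_{gi}$ is $\approx-\bx_{g,j+1}\bLam_{g,j+1}$. It is cancelled by the second term of $\bz_{gj}$. By Lemma~\ref{lem:cond}, the remainder is $\approx\bZ_{gj}\bU_{gj}^{1/2}$, since projecting a fresh Gaussian matrix off a subspace of bounded dimension has a vanishing effect.

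It follows that $\bx_j\He\bPi_l\bx_j\approx\bQ_{lj}$ and $\bx_i\He\bPi_l\bx_j\approx\mathbf 0$ for $i>j$. Moreover, $\bu_{gi}\He\bA_g\bx_{gj}\approx\bz_{gi}\He\bx_{gj}$ tends to zero for $i>j$. For $i=j$ it tends to
\[
\sum_lc_l\phi_{gl}\bU_{gj}\bS_{gj}^{-1}\bSig_{lj}^{-1}=\bU_{gj}.
\]
So the projection of $\bA_g\bx_{gj}$ onto the span of the $\bu_{gi}$, $i\ge j$, is $\approx\bu_{gj}$. Lemma~\ref{lem:cond} now gives the second part of \eqref{eq:SE}, which completes the induction.

In particular, $\|\bX\|^2$ converges to a limit of at most $TP$. We scale $\bX$ down whenever it violates \eqref{eq:channel}, by a factor that tends to one. Given $\bX$, the estimation error and the noise add independent Gaussian rows with covariance $\approx\bN_g$.

\subsection{Decoding}
All approximation errors above have bounded fourth moments, so they tend to zero in mean square. Their total energy over UTs and blocks therefore has expectation $o(nK)$. By Markov's inequality, it is $o(n)$ for all but a vanishing fraction of the UTs.

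By \eqref{eq:received}, a stream is received as $\by=\mathbf s+\bb+\mathbf w$. Up to the errors just bounded, $\mathbf w$ is a sum of independent Gaussian vectors and of signals of later stages. By \eqref{eq:V} and our normalization, $\|\mathbf w\|^2/n\to1$ and $\bb\He\mathbf w/n\to0$. Hence
\[
\tfrac1n\|\theta\by-\bc\|^2=\tfrac1n\|\theta\mathbf w-(1-\theta)\bb\|^2\to\theta .
\]
The UT looks for the unique message whose process has a point within distance $\sqrt{n(\theta+\eta)}$ of $\theta\by$. The wrong processes are independent of $\by$, and each has such a point with probability at most $((\theta+\eta)/\beta)^n$. Since $\eta>0$ is arbitrary, every rate below $\log(\beta/\theta)=\log(1+\beta)$ is achieved. Summing over the streams gives \eqref{eq:enough}. Finally, we fix codebooks that perform at least as well as the average.

\section{Proof of Lemma~\ref{lem:csir}}\label{app:csir}
The idea is that the encoder influences the law of a channel vector essentially only along a few directions. We reveal the predictable part of these directions. The rest is unknown to a typical UT, so its influence averages out.

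\subsection{The Transcript}
In a given block, let $\cU_g$ be the span of the class-$g$ parts of all vectors multiplied by $\wH$. Let $\cX$ be the smallest invariant subspace that contains all vectors multiplied by $\wH\He$, the columns of $\bX$, and all spaces $\bA_g\He\cU_g$. These subspaces have dimension at most a constant $d$. Let $\bO\in\C^{M\times d}$ consist of an orthonormal basis of $\cX$ and of zero columns.

The transcript $\cT$ consists of $W$ and, in all blocks, of $\bA_g\He$ on $\cU_g$ and $\bA_g$ on $\cX$. It results from adaptive products, so Lemma~\ref{lem:cond} applies to it. For UT $k$ in class $g$, with coordinate vector $\be_k$, put $\ba_k=\sqrt{K_g}\,\bA_g\He\be_k$ and $\ell_k=\|\bPi_{\cU_g}\be_k\|^2$. Given $\cT$, the vector $\bPi_\cX\ba_k$ is known. Since $\bA_g\He\cU_g\subset\cX$, the remainder $\bPi_\cX^\perp\ba_k$ is $\mathcal{CN}(\mathbf 0,(1-\ell_k)\bPi_\cX^\perp)$.

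The weights $w_k=K_g\ell_k+\|\bPi_\cX\ba_k\|^2$ of class $g$ sum to at most $dK_g(1+\|\bA_g\|_2^2)$. In each class, call the $\lceil K^{7/8}\rceil$ UTs of largest weight heavy and the others light. A light UT has
\begin{equation}\label{eq:light}
w_k\le dK^{1/8}(1+\|\bA_g\|_2^2).
\end{equation}
Let $\chi_k\in\{0,1\}^n$ indicate the blocks in which $k$ is heavy. It is a function of $\cT$.

\subsection{The Score}
Rescale $\bh_k+\bzeta_k$ in each antenna group to obtain a standard Gaussian vector $\bxi_k$. Given $(\cT,\by_k)$, it is Gaussian and independent across blocks. In each block its components in $\cX$ and $\cX^\perp$ are independent, because $\cX$ is invariant and contains the columns of $\bX$. The second component is centered, and its covariance is within $\ell_k$ of the identity in spectral norm.

The whole conditional covariance lies between $\kappa\bI$ and $\bI$ for a constant $\kappa>0$. Indeed, by Assumption~\ref{as:csir}, every entry of $\bxi_k$ contains Gaussian noise that is independent of $\cT$. Observing $\by_k$ reduces the covariance of this noise by a factor of at most $1+TP\max_{g,l}\varepsilon_{gl}/\sigma^2$.

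The \emph{score} of a law is the conjugate gradient of its log-density relative to $\mathcal{CN}(\mathbf 0,\bI)$. For a Gaussian law with mean $\boldsymbol\mu$ and covariance $\mathbf R$, it is $\bxi-\mathbf R^{-1}(\bxi-\boldsymbol\mu)$. In each block, the score of $\bxi_k$ given $(\cT,\by_k)$ thus has the form $\bO\bc_k+\boldsymbol\psi_k$, where $\bc_k\in\C^d$ and
\begin{equation}\label{eq:score}
\E[\|\bc_k\|^4\mid\cT]=O(1+w_k^2),\qquad \E[\|\boldsymbol\psi_k\|^2\mid\cT]=O(M\ell_k^2)=O(w_k^2/K).
\end{equation}
Let $\hat\bc_k$ be $\bc_k$ rounded to a grid of mesh $1/K$.

\subsection{The Public Observation}
In every block let $\Gamma_t=\sqrt t\,\bO+\bZ$, where $\bZ$ is an independent standard Gaussian matrix. Put $F_k=(W_k,\bxi_k,\by_k,\chi_k,\hat\bc_k)$, over all blocks. For $t=\sqrt K$ we have $I(\bO;\Gamma_t)\le nd\sqrt K$. The pairs $(W_k,\bxi_k)$ are independent, so also $\sum_kI(W_k,\bxi_k;\Gamma_t)\le nd\sqrt K$.

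The other parts of $F_k$ add at most $O(n\log K)$ to the mutual information with $\Gamma_t$. For $\by_k$ this follows from its power $O(K)$ and the receiver noise. For $(\chi_k,\hat\bc_k)$ it follows from their entropy. The I-MMSE identity \cite{GSV}, applied with and without $F_k$, now gives
\[
\sum_k\int_0^{\sqrt K}\E\big\|\E[\bO\mid F_k,\Gamma_t]-\E[\bO\mid\Gamma_t]\big\|^2\,dt=\sum_kI(F_k;\Gamma_{\sqrt K})=O(nK\log K),
\]
where the norm includes all blocks. Hence we can fix $t\le\sqrt K$ with the following property. In each block put $\bar\bO=\E[\bO\mid\Gamma_t]$ and $\bO_k=\E[\bO\mid F_k,\Gamma_t]-\bar\bO$. Then, on average over UTs and blocks,
\begin{equation}\label{eq:pin}
\E\|\bO_k\|^2=O(K^{-1/2}\log K).
\end{equation}
Let $\cE$ be the invariant subspace generated by the columns of $\bar\bO$. Let $\Gamma$ consist of $\Gamma_t$ and the heavy sets. Then $I(\Gamma;W,\bA)=O(nK^{7/8}\log K)$, which proves the first two assertions.

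\subsection{Removing the Remaining CSI}
Let $\bxi_k^\perp$ collect the vectors $\bPi_\cE^\perp\bxi_k$ of the blocks where $k$ is light. Let $Z_k^\circ$ consist of $\Gamma_t$, $\chi_k$ and the rest of $\bxi_k$. Since $Z_k^\circ$ is a function of $Z_k$, the inequality in the lemma holds with $\delta_k=I(W_k;\bxi_k^\perp\mid\by_k,Z_k^\circ)$.

This quantity is at most the expected relative entropy of the law of $\bxi_k^\perp$ given $(W_k,\by_k,Z_k^\circ)$ with respect to the standard Gaussian law. By the Gaussian logarithmic Sobolev inequality \cite{Gross}, that is at most the second moment of the corresponding score.

The law of $\bxi_k$ given $(W_k,\by_k,\chi_k,\Gamma_t)$ is a mixture of its laws given $(\cT,\by_k)$. The score of a mixture is the conditional mean of the scores of its components. A light block therefore contributes at most
\[
\E\big\|\bPi_\cE^\perp\,\E[\bO\bc_k+\boldsymbol\psi_k\mid W_k,\bxi_k,\by_k,\chi_k,\Gamma_t]\big\|^2
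\le3\,\E\big[\|\bO_k\|^2\|\hat\bc_k\|^2\big]+3\,\E\|\boldsymbol\psi_k\|^2+O(K^{-2}),
\]
where the expectations are restricted to the event that $k$ is light. To obtain this bound we replaced $\bc_k$ by $\hat\bc_k$, conditioned on $\hat\bc_k$ as well, and used $\bPi_\cE^\perp\bar\bO=\mathbf 0$.

By \eqref{eq:light} and \eqref{eq:score}, the second term is $O(K^{-3/4})$. Since $\|\bO_k\|$ is bounded, the Cauchy--Schwarz inequality and \eqref{eq:light}--\eqref{eq:pin} show that the first term has average $O\big((K^{-1/2}\log K)^{1/2}K^{1/8}\big)=o(1)$. Thus $\sum_k\delta_k=o(nK)$.

\section{Proof of Theorem~\ref{th:main}: Converse}\label{app:conv}
Take a sequence of codes that achieves $(R_g)$, and fix $\eta\in(0,1/2)$. All error terms below are uniform in $n$ and in the code.

\subsection{Public Information}
In each block, let $\cX_{J+1}$ be the invariant subspace generated by $\cE$ and by the vectors $\ba_k$ of the heavy UTs. Write $\tH_g$ for the columns of $\tH$ in class $g$. Let $\Omega$ consist of $\Gamma$ and, in all blocks, of
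\begin{itemize}
\item all $\bzeta_k$, and the rows of $\bA_g$ and $\tH_g\He$ that belong to heavy UTs;
\item the restrictions of all $\bA_g$ and $\tH_g\He$ to $\cX_{J+1}$.
\end{itemize}
Every $Z_k$ is a function of $\Omega$.

Let $\mathsf P$ be the true law. Let $\mathsf Q$ be the law under which $\Gamma$ keeps its marginal but is independent of the messages, channels and noises. Then $D(\mathsf P\|\mathsf Q)=I(\Gamma;W,\bA)=o(nK)$. Under $\mathsf Q$ the variables $W$ and $\Omega$ are independent, so $I(W;\Omega)\le D(\mathsf P\|\mathsf Q)$. Fano's inequality, Lemma~\ref{lem:csir} and the independence of the messages give
\begin{equation}\label{eq:fano}
nTK_gR_g-o(nK)\le I(W;\bY_g\mid\Omega)=h(\bY_g\mid\Omega)-h(\bY_g\mid W,\bA,\Omega)-I(\bA;\bY_g\mid W,\Omega),
\end{equation}
where $\bY_g$ denotes the outputs of class $g$.

\subsection{A Normal Form for the Encoder}
We give the encoder additional products. In each block, let $\cW'_{g,J+1}=\cG_{g,J+1}\subset\C^{K_g}$ be spanned by the heavy coordinate vectors, $\bA_g\cX_{J+1}$ and $\tH_g\He\cX_{J+1}$. For $j=J,\dots,1$, perform two steps.
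\begin{enumerate}
\item Enlarge $\cW'_{g,j+1}$ by the class-$g$ parts of the vectors in the encoder's next odd pass. Write the result as $\cW_{gj}=\cW'_{g,j+1}\oplus\cB_{gj}$. Reveal $\bA_g\He$ on $\cG_{g,j+1}\oplus\cB_{gj}$.
\item Enlarge $\cX_{>j}=\cX_{J+1}\oplus\dots\oplus\cX_{j+1}$ to the smallest invariant subspace that contains these results and the vectors in the next even pass. For $j=1$, use the columns of $\bX$ in place of that pass. Write the result as $\cX_{>j}\oplus\cX_j$. Reveal every $\bA_g$ on $\cX_j$, and put $\cW'_{gj}=\cW_{gj}+\bA_g\cX_j=\cW_{gj}\oplus\cG_{gj}$.
\end{enumerate}
All direct sums are orthogonal. All these subspaces have dimension $O(K^{7/8})$ and are functions of $(W,\bA,\Omega)$. For $j<J$ we have $\bA_g\He\cW_{g,j+1}\subset\cX_{>j}$. Hence $\bA_g$ is block bidiagonal:
\[
\bA_g\cX_j\subset\cG_{g,j+1}\oplus\cB_{gj}\oplus\cG_{gj},\qquad1\le j\le J .
\]
Put $\bx_j=\bPi_{\cX_j}\bX$ and $\bQ_{lj}=\bx_j\He\bPi_l\bx_j$. Denote the three components of $\bA_g\bPhi_g^{1/2}\bx_j$ by $\bd_{gj}$, $\bb_{gj}$ and $\bff_{gj}$, and put $\bB_{gj}=\bb_{gj}\He\bb_{gj}$. Define $\bC_{gj}$, $\bN_g$ and $\bV_{gj}$ as in Lemma~\ref{lem:dual}, using $j\le J$ only.

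Let $\bZ_{gj}$ be $\bPi_{\cX_{>j}}^\perp\bA_g\He$ applied to an orthonormal basis of $\cG_{g,j+1}\oplus\cB_{gj}$. Let $\bZ'_{gj}$ be $\bPi_{\cW_{gj}}^\perp\bA_g$ applied to an orthonormal basis of $\cX_j$. Under $\mathsf Q$, the construction is an adaptive sequence of products. By Lemma~\ref{lem:cond}, given the past, these matrices are projections of matrices with i.i.d.\ $\mathcal{CN}(0,1/K_g)$ entries, independently over classes and blocks. The only exception is that $\bZ_{gJ}$ vanishes on the heavy coordinates, which can only decrease its norm.

Call a block \emph{good} if, for all $g$, $l$ and $j$,
\[
\big\|\bPi_l[\sqrt{\alpha_1}\,\bZ_{1j}\ \cdots\ \sqrt{\alpha_G}\,\bZ_{Gj}]\big\|_2^2\le(1+\eta)c_l,\qquad (\bZ'_{gj})\He\bZ'_{gj}\succeq(1-\eta)\bI .
\]
In each of the $2J$ steps, the conditions of a block fail with conditional $\mathsf Q$-probability at most $e^{-\kappa K}$, for some $\kappa>0$ and all large $K$. The number $\nu$ of bad blocks thus satisfies $\E_{\mathsf Q}e^{\kappa K\nu}\le2^{2Jn}$. The Donsker--Varadhan inequality
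\begin{equation}\label{eq:DV}
\E_{\mathsf P}f\le D(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^f
\end{equation}
gives $\E_{\mathsf P}\nu=o(n)$.

In a good block put $\bmm_{glj}=\bZ_{gj}\He\bPi_l\bx_j$. Then $\bmm_{gj}$ lists the coordinates of $\bd_{gj}+\bb_{gj}$ in an orthonormal basis. So \eqref{eq:config} holds with $\bQ_{lj}$ replaced by $(1-\eta)\bQ_{lj}$ and $c_l$ by $c_l(1+\eta)/(1-\eta)$. This replacement only decreases $\bN_g$. By Lemma~\ref{lem:dual}, the vector with entries
\begin{equation}\label{eq:rho}
\rho_g=\frac1T\sum_j\log\det(\bI+\bV_{gj}^{-1}\bB_{gj})
\end{equation}
belongs to the region $\cC_{J,T}$ formed with these larger $c_l$.

\subsection{The Three Terms of \eqref{eq:fano}}
In a given block, write $\bPsi(\cW)=\bY_g\He\bPi_\cW^\perp\bY_g/K_g$. The contribution of $\bx_{J+1}$ to $\bY_g$ lies in $\cG_{g,J+1}$, and so do the heavy coordinates. Given $(W,\bA,\Omega)$, the light rows of $\bY_g$ are independent Gaussian vectors with covariance $\bN_g$. The noiseless signal $\bA_g\bPhi_g^{1/2}\bX$ has component $\bb_{gj}$ in $\cB_{gj}$ and component $\bff_{gj}+\bd_{g,j-1}$ in $\cG_{gj}$. Since all subspaces have dimension $o(K)$, the law of large numbers gives
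\begin{equation}\label{eq:gram}
\bPsi(\cW_{gj})\approx\bV_{gj},\qquad\bPsi(\cW'_{g,j+1})\approx\bV_{gj}+\bB_{gj},\qquad\bPsi(\cW'_{g1})\approx\bN_g .
\end{equation}
The differences of the log-determinants also tend to zero in mean. Indeed, the determinants have bounded moments by the power constraint. Their inverses have bounded means, because a Gram determinant is a product of squared distances, and each distance includes receiver noise in at least $K_g/2$ dimensions.

The conditional law of the rows gives the second term of \eqref{eq:fano}:
\begin{equation}\label{eq:t2}
h(\bY_g\mid W,\bA,\Omega)=K_g\sum_{\rm blocks}\E\log\det(\pi e\bN_g)+o(nK).
\end{equation}

For the first term, note that $\cG_{g,J+1}$ is known given $\Omega$. The component of $\bY_g$ in this subspace has entropy at most $O(K^{7/8}\log K)$ per block. The other component is a matrix $\bY'\in\C^{m\times T}$ with $m=K_g-o(K)$. We bound its entropy by the cross-entropy with the density proportional to $\det(\bI+\bY'^{\mathsf H}\bY')^{-m-T}$. The normalizing integral is $\pi^{mT}\prod_{t=0}^{T-1}t!/(m+t)!\le(\pi e/m)^{mT}$ \cite{Hua}. Hence
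\begin{equation}\label{eq:t1}
h(\bY_g\mid\Omega)\le K_g\sum_{\rm blocks}\E\log\det\big(\pi e\bPsi(\cW'_{g,J+1})\big)+o(nK).
\end{equation}

For the third term, put $\lambda_j=\det\bPsi(\cW'_{gj})/\det\bPsi(\cW_{gj})$, with $\lambda_j=1$ if the denominator vanishes. Fix any values of $W$, $\Omega$ and $\bY_g$, and draw $\bA$ from its conditional law under $\mathsf Q$ given $(W,\Omega)$ alone. Given the past, $\cG_{gj}$ is then a uniformly random subspace of $\cW_{gj}^\perp$, independently over the blocks. Applying Lemma~\ref{lem:wilks} stage by stage gives
\[
\E_{\mathsf Q}\prod_{\rm blocks}\prod_j\lambda_j^{-(1-\eta)K_g}\le(2/\eta)^{O(nK^{7/8})}=e^{o(nK)} .
\]
The expected relative entropy between $\mathsf P_{\bA\mid W,\Omega,\bY_g}$ and $\mathsf Q_{\bA\mid W,\Omega}$ is at most $I(\bA;\bY_g\mid W,\Omega)+D(\mathsf P\|\mathsf Q)$. Applying \eqref{eq:DV} to these two laws yields
\begin{equation}\label{eq:t3}
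I(\bA;\bY_g\mid W,\Omega)\ge-(1-\eta)K_g\sum_{\rm blocks}\sum_j\E\log\lambda_j-o(nK).
\end{equation}

Insert \eqref{eq:t2}--\eqref{eq:t3} into \eqref{eq:fano}. By \eqref{eq:gram}, the log-determinants combine into \eqref{eq:rho}, and we obtain
\[
R_g\le\frac1n\sum_{\rm blocks}\E\rho_g+O(\eta)+o(1)\qquad\text{for every }g .
\]
The bad blocks contribute $o(1)$, since the $\rho_g$ have bounded second moments. The average contribution of the good blocks lies in the enlarged region, which is convex and contains the origin. Letting $K\to\infty$ and then $\eta\to0$ shows that $(R_g)\in\cC_{J,T}$.

\section{Proof of Corollary~\ref{cor:antennas}}\label{app:antennas}
Regrouping the terms of \eqref{eq:rates} and using the concavity of the logarithm, we get
\begin{equation}\label{eq:regroup}
r_g=\frac1T\sum_j\log\det\big(\bI+\bE_{gj}(\bS_{gj}-\bS_{g,j-1})\big)\le J\log\Big(1+\frac1{JT}\sum_j\tr(\bE_{gj}\bS_{gj})\Big).
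\end{equation}
Since $\sum_{g\in\mathcal S}\alpha_g\phi_{gl}\bE_{gj}\preceq\bSig_{lj}$, we have $\sum_{g\in\mathcal S}\alpha_g\tr(\bE_{gj}\bS_{gj})\le Tc(\mathcal S)$. This proves \eqref{eq:hall} for every profile, and \eqref{eq:hall} defines a convex set.

For the other direction, choose $y_g>\alpha_g(e^{R_g/J}-1)$ such that $y(\mathcal S)=\sum_{g\in\mathcal S}y_g<c(\mathcal S)$ for all $\mathcal S\ne\emptyset$. Consider the function
\[
\sum_lc_l\log\Big(\sigma^2+\sum_g\phi_{gl}e^{t_g}\Big)-\sum_gy_gt_g,\qquad t\in\mathbb R^G .
\]
Up to a bounded error it equals $\int_0^\infty[c(\mathcal S_u)-y(\mathcal S_u)]\,du+\sum_gy_g\max(-t_g,0)$, where $\mathcal S_u=\{g:t_g>u\}$. It therefore tends to infinity with $\|t\|$ and has a minimizer. At the minimizer,
\[
\sum_l\frac{c_l\phi_{gl}e^{t_g}}{\sigma^2+\sum_{g'}\phi_{g'l}e^{t_{g'}}}=y_g .
\]
Use multiples of the identity, with $E_{gj}=\omega^{J-j}e^{t_g}/\alpha_g$ for a large $\omega$. Then $E_{gj}S_{gj}\ge y_g/\alpha_g$ and $E_{gj}S_{g,j-1}=O(1/\omega)$. The powers $P_{gj}=E_{gj}/(1-E_{gj}S_{g,j-1})$ are therefore positive and decreasing in $j$. They form a power profile once $P$ is large enough. By \eqref{eq:regroup}, $r_g\ge J\log(1+y_g/\alpha_g)-O(1/\omega)$, which exceeds $R_g$ for large $\omega$.

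\section{Proof of Theorem~\ref{th:uncomp}}\label{app:uncomp}
In this appendix all matrices are $T\times T$. We write $\langle\bx\rangle=\tr(\bx)/T$ and $|\bx|=\langle\bx\He\bx\rangle^{1/2}$.

\subsection{An Undecidable Problem}
Ji \emph{et al.} \cite{MIP} give a computable map from Turing machines to two-player games with the following property. If the machine halts, the game has a perfect finite-dimensional synchronous strategy. That is, the players measure a maximally entangled state with the same projective measurements, up to transposition. If the machine does not halt, no finite-dimensional strategy wins with probability above $1/2$.

As in \cite{MRV}, form the graph whose vertices are the question--answer pairs. Join two vertices if they have the same question or if the referee rejects them together. Discard the pairs that are rejected against themselves. (If this leaves a question without answers, the machine cannot halt.) The $G$ vertices are thus partitioned into $m$ cliques, one for each question. Measurement operators $\be_g,\be_h$ on a maximally entangled state have joint probability $\langle\be_g\be_h\rangle$. Consequently:
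\begin{itemize}
\item If the machine halts, then for some $T$ there are projections $\be_g$ that sum to $\bI$ on each clique and satisfy $\be_g\be_h=\mathbf 0$ on each edge.
\item Otherwise, for every $T$, all matrices $\be_g\succeq\mathbf 0$ that sum to $\bI$ on each clique satisfy $\sum_{\rm edges}\langle\be_g\be_h\rangle\ge1/4$.
\end{itemize}

\subsection{Reduction to a Sum of Rates}
Number the vertices. For $g<h$, put $a_{gh}=2$ if they are in the same clique, $a_{gh}=1$ if they are adjacent and in different cliques, and $a_{gh}=0$ otherwise. For matrices $\bx_g\succeq\mathbf 0$ with $\sum_g\langle\bx_g\rangle\le m$, define
\[
f=\sum_g\big\langle\log(\bN_g+\bx_g)-\log\bN_g\big\rangle,\qquad\bN_g=\bI+\sum_{h>g}a_{gh}\bx_h .
\]
Let $\bN_g^\circ$ be $\bI$ plus the sum of the $\bx_h$ with $h>g$ in the clique of $g$. Let $\bX_i$ be the sum of the $\bx_g$ in clique $i$. Each term of $f$ is decreasing in $\bN_g$. Replacing $\bN_g$ by $\bN_g^\circ$ makes the terms of each clique telescope, so
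\begin{equation}\label{eq:ideal}
f\le\sum_i\langle\log(\bI+\bX_i)\rangle\le m\log2 .
\end{equation}
If the machine halts, $\bx_g=\be_g$ attains $m\log2$.

Suppose now that $f\ge m\log2-\eta$ with $0<\eta<1$. Call a quantity \emph{small} if it is at most $CG^C\eta^{1/C}$ for an absolute constant $C$. We construct matrices $\be_g$ with small overlaps in three steps.

First, the function $\varphi(x)=\log2+(x-1)/2-\log(1+x)$ is nonnegative, and $\sum_i\langle\varphi(\bX_i)\rangle\le\eta$ by \eqref{eq:ideal}. So the $\bX_i$ have in total $r=O(\eta T)$ eigenvalues above $2$. Replace each $\bx_g$ by $\bPi\bx_g\bPi$, where $\bPi$ projects off the corresponding eigenvectors. By interlacing, each of the $2G$ normalized log-determinants in $f$ changes by at most $(r/T)\log(1+2mT/r)$, which is small. We may therefore assume that $\bX_i\preceq2\bI$ and that $m\log2-f$ is small. Since $\varphi(x)\ge(x-1)^2/18$ on $[0,2]$, each $|\bX_i-\bI|$ is small.

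Second, let $g<h$ be adjacent and write $\bN=\bN_g^\circ$. Then $\bN_g\succeq\bN+\bx_h$. Put $\ba=\bN^{-1/2}\bx_g\bN^{-1/2}$ and $\bb=\bN^{-1/2}\bx_h\bN^{-1/2}$, so that $\ba,\bb\preceq2\bI$. The slack of the $g$th term in \eqref{eq:ideal} is at least
\[
\frac1T\log\frac{\det(\bI+\ba)\det(\bI+\bb)}{\det(\bI+\ba+\bb)}
=-\frac1T\log\det\big(\bI-(\bI+\ba)^{-1}\ba\,\bb(\bI+\bb)^{-1}\big)\ge\frac{\langle\ba\bb\rangle}9 .
\]
As $\langle\ba\bb\rangle=|\bx_g^{1/2}\bN^{-1}\bx_h^{1/2}|^2$, the norm $|\bx_g\bN^{-1}\bx_h|$ is small. Summing $\bx_g\bN^{-1}\bx_h$ over the $h>g$ in the clique of $g$ shows that $|\bx_g-\bx_g\bN^{-1}|$ is small. Hence $|\bx_g\bx_h|$ is small on every edge.

Third, let $\bF_i$ equal $\bX_i^{-1/2}$ on the eigenspaces of $\bX_i$ with eigenvalue at least $1/2$, and zero elsewhere. Put $\be_g=\bF_i\bx_g\bF_i$ in clique $i$, and add $\bI-\bF_i\bX_i\bF_i$ to one of these matrices. They now sum to $\bI$. Since $\|\bF_i\|_2\le\sqrt2$ and $|\bF_i-\bI|\le2|\bX_i-\bI|$, every $|\be_g-\bx_g|$ is small. Thus $\sum_{\rm edges}\langle\be_g\be_h\rangle$ is small.

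It follows that there is an absolute integer constant $C'$ such that, if the machine does not halt, then $f\le m\log2-\eta_G$ for every $T$, where $\eta_G=(2G)^{-C'}$.

\subsection{Realization as a Capacity}
Take $L=G$, $\sigma^2=1$, $P=m$, $\phi_{gg}=\delta$ and $c_g=\alpha_g/\delta$, for a rational $\delta\in(0,1)$. Gains that are not specified are zero. Put $\bx_g=\alpha_g\bP_{g1}$, so that the power constraint is $\sum_g\langle\bx_g\rangle\le m$.

In case 1), let $\alpha_g$ be proportional to $\delta^{-2g}$ and set $\phi_{hg}=a_{gh}$ for $h>g$. Then $\bSig_{g1}=\bN_g+\delta\bx_g$, and $c_l/\alpha_g\le\delta$ for $l<g$. Therefore
\[
(\bN_g+\delta\bx_g)^{-1}\preceq\bS_{g1}/\alpha_g\preceq\bN_g^{-1}+2G\delta\,\bI,
\]
which gives $f-m\delta\le\sum_gr_g\le f+2Gm\delta$.

In case 2), let $\alpha_g=1/G$ and set $\varepsilon_{hg}=a_{gh}$ for $h>g$. Then $\bS_{gj}/\alpha_g\preceq\bN_g^{-1}$ for all $j$. Each summand of \eqref{eq:rates} is increasing in $\bS_{gj}$. After this upper bound is inserted the sum telescopes, so $\sum_gr_g\le f$. The profile with $\bP_{gj}=\mathbf 0$ for $j\ge2$ has $\sum_gr_g\ge f-m\delta$.

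In both cases $C_J^\star$ is within $2Gm\delta$ of the supremum of $f$ over all $T$. Choose $\delta=\eta_G/(16Gm)$. An approximation of $C_J^\star$ within $\eta_G/8$ would then decide whether the machine halts, which is impossible.

\end{document}
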